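# One Ranking for Every k: The Exact Price of Nested Top-k Selection with False Discovery Rate Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-k selection with false discovery rate (FDR) control returns a prefix of a ranked list. The best ranking depends on k, but ranking models are usually trained once and reused. We determine the cost of this reuse. At the oracle's own FDR level it is unbounded: the oracle can have power near one at each of L targets, while every ranking has power at most about 1/L at one of them. Relaxing the level makes the cost finite. If the permitted odds of a false discovery are multiplied by β > 1, one ranking retains a fraction 1/κ of oracle power at every target simultaneously, where

$$(\kappa-1)(\beta-1)\,e^{\kappa+\beta}=1.$$

This holds for every population, and the constant is optimal for every pair of levels. For scores that must work for any mix of candidates, the optimal fraction is 1 − 1/β, and a conditional quantile is essentially the only score that attains it. We also give guarantees for finite pools and a randomized procedure with exact FDR control at the original level.

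## 1 Introduction

A single ranked list often serves several decisions. One user of a compound library wants members of the top 1%, another wants members of the top 20%, and both read from the same ranking. A common list also keeps their conclusions coherent, since a candidate declared to be in the top 1% should also be declared to be in the top 20%.

The crBH procedure of Liao et al. (2026) chooses where to cut such a list so that the FDR for top-k membership approaches a nominal level. They show that the oracle score for a target fraction τ = k/m is the conditional probability $\eta_\tau(x)$ of belonging to the top τ. The orderings induced by different τ can disagree. A volatile candidate may have the better chance of reaching the top 1%, and a steady candidate the better chance of reaching the top 20%. This leads to our question: *how much oracle power can one ranking retain for all k at once, and which ranking retains it?*

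The difficulty is that FDR constrains an average. Safe selections create slack that pays for doubtful ones, and the oracle can spend this slack on different candidates for each k. A single ranking must keep every candidate it has already placed.

Our contributions are as follows:

- We construct a *capped ranking* and prove that it attains the exact worst-case tradeoff between power and FDR level (Theorem 1). We also find the exact loss when the level is not relaxed (Theorem 2).
- We solve the same problem for scores that depend only on a candidate's own conditional law, and characterize the optimal scores (Theorem 4).
- For finite pools, we show that the capped ranking loses at most one further discovery, whereas itemwise scoring loses a further term of exact order $\sqrt k$ when the relaxation is moderate (Theorem 5).

As a consequence, occasional abstention gives exact FDR control at the original level with more than 61% of the asymptotic oracle power at every target (Corollary 6).

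## 2 Related Work

**Conformal selection.** Jin & Candès (2023) control the FDR for outcomes above specified thresholds. Qin et al. (2025) study optimal scores for that problem, including quantile-regression working models. Liao et al. (2026) treat pool-dependent top-k hypotheses. These optimality results take the target as given. We use crBH and its certified variant unchanged and study the score supplied to them.

**Rankings for all cutoffs.** The closest work comes from empirical Bayes ranking. The r-value of Henderson & Newton (2016) ranks an item by the first target at which it enters the best list of the corresponding size. It maximizes overlap with the true top list at all sizes when these lists are nested. We borrow the idea of ranking by entry time. Gu & Koenker (2023) derive top-fraction selection rules under an FDR constraint and give an example of non-nested selection regions. Clémençon & Achab (2017) characterize when one score is optimal at every outcome threshold. To our knowledge, no earlier result bounds the power lost under an FDR constraint when nesting fails.

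**Incremental optimization.** Nested solutions have been compared with separate optima under growing cardinality or knapsack budgets (Bernstein et al., 2017; Disser et al., 2021). Those results do not apply here, because our objective changes with the target and a subset of a feasible set need not be feasible. Relaxing the level is a form of resource augmentation (Sleator & Tarjan, 1985). The weights in Theorem 2 have the same form as the booking limits of Ball & Queyranne (2009).

## 3 Problem Setup

Let $(X,Y)$ be a feature and an outcome. Let $W\sim\mathrm{Unif}(0,1)$ be the upper-tail quantile of $Y$, with ties broken at random. We take a version of $\eta_\tau(x)=\mathbb P(W<\tau\mid X=x)$ that is nondecreasing in τ. A *rule* is a measurable map $d:\mathcal X\to[0,1]$. Its true and false discovery masses are

$$A_\tau(d)=\mathbb E[\eta_\tau d],\qquad N_\tau(d)=\mathbb E[(1-\eta_\tau)d].$$

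The rule is *λ-feasible at τ* if $N_\tau(d)\le\lambda\,\mathbb E d$. It then remains feasible at all larger targets.

**Oracle benchmark.** Fix $\alpha\in(0,1)$ and define

$$v(\tau)=\max\{A_\tau(d): d\text{ is }\alpha\text{-feasible at }\tau\}.$$

The maximum exists by weak compactness, and $v(\tau)/\tau$ is the oracle power of Liao et al. (2026, Corollary 6). The common ranking operates at a level $\bar\alpha\in[\alpha,1)$. Write

$$\theta=\frac{\alpha}{1-\alpha},\qquad \beta=\frac{\bar\alpha/(1-\bar\alpha)}{\alpha/(1-\alpha)}.$$

The two feasibility conditions are then $N_\tau\le\theta A_\tau$ and $N_\tau\le\beta\theta A_\tau$.

**Scores.** A *score* is a real function $S(X,\xi)$, where the independent uniform label ξ allows items with equal features to be separated. Let $U_S$ be its tie-broken upper-tail quantile. The *prefixes* of $S$ are the rules $d_z(x)=\mathbb P(U_S\le z\mid X=x)$ for $z\in[0,1]$. Define

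$$v_S(\tau,\lambda)=\max\{A_\tau(d_z): d_z\text{ is }\lambda\text{-feasible at }\tau\}.$$

Every nested family of rules consists of prefixes of one score (Lemma 9). Our results therefore also give the price of requiring selections to be nested in τ.

**Connection with crBH.** Suppose that $n$ calibration items and $m$ test items are iid, $n,m\to\infty$, $k/m\to\tau$, and $\lambda<1-\tau$. Let $z_\le$ and $z_<$ be the suprema of the $z$ with $N_\tau(d_z)\le\lambda z$ and $N_\tau(d_z)<\lambda z$, respectively, where $\sup\varnothing=0$.

Theorem 5 of Liao et al. (2026) states that all limit points of the power of crBH at level λ lie between $A_\tau(d_{z_<})/\tau$ and $A_\tau(d_{z_\le})/\tau$. Since $z_\le(\lambda')\le z_<(\lambda)$ whenever $\lambda'<\lambda$, it follows that

$$\frac{v_S(\tau,\lambda')}{\tau}\le\liminf\mathrm{Power}\le\limsup\mathrm{Power}\le\frac{v_S(\tau,\lambda)}{\tau}.\tag{1}$$

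## 4 Method

### 4.1 The capped ranking

For $\beta>1$, let $\kappa=\kappa(\beta)>1$ be the unique solution of

$$(\kappa-1)(\beta-1)\,e^{\kappa+\beta}=1.\tag{2}$$

The construction visits the targets in increasing order. At each one it appends the best remaining items, but stops at a fraction $1/\kappa$ of the oracle value. Stopping early reserves slack for later targets.

**Algorithm 1** Capped ranking

**Require:** Targets $\tau_1<\dots<\tau_L$, functions $\eta_{\tau_j}$, the law of $X$, and levels $\alpha<\bar\alpha$.

1. Solve (2) for κ and set $D_0=\varnothing$.
2. For $j=1,\dots,L$:
   - If $A_{\tau_j}(D_{j-1})\ge v(\tau_j)/\kappa$, set $D_j=D_{j-1}$.
   - Otherwise, append items in decreasing order of $\eta_{\tau_j}$, splitting ties by ξ, until $A_{\tau_j}(D_j)=v(\tau_j)/\kappa$.
3. **Return** the order of entry, with the unused items last.

The algorithm never checks the FDR of its own selections. Their feasibility is the main content of the next theorem.

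### 4.2 Sharp characterization of power across targets

**Theorem 1** (Exact power–level frontier)**.** *Let $0<\alpha<\bar\alpha<1$, and let κ solve (2).*

*(a) Every population has a score $S$ such that*

$$v_S(\tau,\bar\alpha)\ge v(\tau)/\kappa\qquad\text{for all }\tau\in(0,1).$$

*Algorithm 1 achieves this bound on any finite set of targets.*

*(b) For every $0<K<\kappa$, there is a population with finitely many feature values in which every score satisfies $v_S(\tau,\bar\alpha)<v(\tau)/K$ at some $\tau<1-\bar\alpha$.*

Appendices A and B prove the two parts. By (1) and continuity of κ, the supremal fraction of oracle power that one score can guarantee to crBH at level $\bar\alpha$ is exactly $1/\kappa$. Algorithm 1 uses no information about later targets, while part (b) covers scores that know the whole population. Looking ahead therefore gives no worst-case advantage.

The factor κ decreases to one exponentially fast as β grows. As $\beta\downarrow1$, it diverges like $\log\frac1{\beta-1}$. At $\beta=1$, the loss is governed by the growth of the oracle values.

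**Theorem 2** (Exact loss at the oracle's level)**.** *Let $\tau_1<\dots<\tau_L$ have positive oracle values $v_j=v(\tau_j)$. Put $v_0=0$ and*

$$\Gamma=\sum_{j=1}^L\Big(1-\frac{v_{j-1}}{v_j}\Big)\le\min\Big\{L,\ 1+\log\frac{v_L}{v_1}\Big\}.$$

*Some score satisfies $v_S(\tau_j,\alpha)\ge v_j/\Gamma$ for all $j$. For every choice of the ratios $v_{j-1}/v_j$, no smaller constant works for all populations and targets with those ratios.*

*In particular, for every $L$ and $\delta>0$, the oracle power can exceed $1-\delta$ at $L$ targets while every score has $v_S(\tau_j,\alpha)/\tau_j<1/L+\delta$ at one of them.*

The frontier of Theorem 1 can also be approached with estimated probabilities.

**Proposition 3** (Estimated probabilities)**.** *Let $\hat\eta_\tau\in[0,1]$ be nondecreasing in τ, with $\mathbb E|\hat\eta_\tau-\eta_\tau|\le\Delta$ for all τ. Fix $\alpha<\alpha_1<\alpha_2<\bar\alpha$, and let $\kappa_1$ be the constant (2) for the levels $(\alpha_1,\alpha_2)$. The score of Theorem 1(a), built from $\hat\eta$ at these levels, satisfies*

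$$v_S(\tau,\bar\alpha)\ge\frac{v(\tau)}{\kappa_1}-\Big(2+\frac1{\alpha_1-\alpha}+\frac1{\bar\alpha-\alpha_2}\Big)\Delta\qquad\text{for all }\tau.$$

Appendix C proves both statements.

### 4.3 Scores that do not depend on the candidate mix

The capped ranking uses the distribution of $X$. A model deployed across many pools may have to score each item without knowing its competitors.

Call a score *portable* if it is a fixed function $s(F,\xi)$ of the label and the item's conditional outcome distribution function $F$. It has *ratio* $c$ if $v_S(\tau,\bar\alpha)\ge c\,v(\tau)$ for every τ and every population with continuous conditional laws. Write $q_p(F)=\max\{t:F(t)\le p\}$.

**Theorem 4** (Optimality of the conditional quantile)**.** *Let $\alpha<\bar\alpha$.*

*(a) The score $q_{\bar\alpha}$ has ratio $1-1/\beta$.*

*(b) No portable score has a larger ratio.*

*(c) If a portable score ignores ξ and has ratio $1-1/\beta$, then $s(F)>s(F')$ whenever $F(t)<\bar\alpha<F'(t)$ for some $t$.*

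The proof is in Appendix D. Portability thus replaces (2) by $(\kappa-1)(\beta-1)=1$. By part (c), an optimal deterministic score must order laws with unique $\bar\alpha$-quantiles by those quantiles. Its only freedom is in breaking ties.

### 4.4 Finite pools and finite-sample FDR control

Now fix the features of $m$ test items, and let $\eta_k(j)$ be the conditional probability that item $j$ is in the realized top $k$. Define $A_k$, $N_k$ and the oracle value $v_k$ as before, with sums in place of expectations. For a nonempty set $D$, the expected number of true discoveries is $A_k(D)$ and the FDR is $N_k(D)/|D|$. The FDR of a prefix of given length also averages over score tie-breaking.

**Theorem 5** (Finite pools)**.** *Let $\alpha<\bar\alpha$.*

*(a) For every joint law of the outcomes, one ordering has, for each $k\in\{1,\dots,m\}$, a prefix with FDR at most $\bar\alpha$ and $A_k>v_k/\kappa-1$.*

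*(b) For each $c<1-1/\beta$, there are $p$ and $C$, depending only on $c,\alpha,\bar\alpha$, with the following property. For all independent continuous outcomes and all $k$, the ordering by $q_p$ has a prefix with FDR at most $\bar\alpha$ and $A_k\ge c\,v_k-C\sqrt k$.*

*(c) If $\bar\alpha^2<\alpha$, there is $c_0>0$ such that the following holds for all large $k$. For every portable score that ignores ξ, some pool of independent continuous outcomes has $v_k\ge c_0\sqrt k$, while every nonempty prefix has FDR above $\bar\alpha$.*

Appendix E gives the proof. The $\sqrt k$ term comes from the randomness of the top-k boundary, which an itemwise score cannot take into account.

Abstention converts the relaxed level back to α. Let $\kappa_0=1.2784\ldots$ solve $(\kappa_0-1)e^{\kappa_0}=1$, so that $\kappa(\kappa_0)=\kappa_0$. Use the score of Theorem 1(a) for the odds factor $\kappa_0$. Independently of the data, draw $\beta\sim\mathrm{Unif}(\kappa_0,1.28)$ and let $\bar\alpha$ be the corresponding level. With probability $\alpha/\bar\alpha$, run Certified-crBH at level $\bar\alpha$, with both certification budgets equal to $\alpha/(3\min(n,m))$. Otherwise, select nothing.

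**Corollary 6** (Exact control with one score)**.** *This procedure has $\mathrm{FDR}\le\alpha$ for all $n,m,k$ under joint exchangeability. In the iid regime, for every $\tau\in(0,1)$,*

$$\liminf\mathrm{Power}\ge0.611\,v(\tau)/\tau.$$

The proof is in Appendix F. There is no conflict with Theorem 2, which concerns prefixes that are each feasible at level α.

## 5 Numerical Illustration

**A moderate relaxation recovers most of the oracle power.** Table 1 evaluates the two optimal ratios.

Table 1: **Worst-case fraction of oracle power retained at all targets**, with α = 0.1.

| Operating level $\bar\alpha$ | 0.11 | 0.125 | 0.15 | 0.20 |
|---|---|---|---|---|
| Capped ranking, $1/\kappa$ | 0.63 | 0.79 | 0.90 | 0.97 |
| Conditional quantile, $1-1/\beta$ | 0.10 | 0.22 | 0.37 | 0.56 |

**Standard ranking criteria can lose all power.** Define a steady law and a volatile law by

$$Q=\mathrm{Unif}(0,1),\qquad H_p=p\,\mathrm{Unif}(-1,0)+(1-p)\,\mathrm{Unif}(2,3).\tag{3}$$

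Let two thirds of the items have law $Q$ and one third have law $H_{0.4}$. Take $\tau=13/15$, so that the target is $\{Y>0\}$.

The conditional mean, median and expected rank all put the volatile items first. So does the ranking that minimizes pairwise errors. The r-value does too, because steady items have $\eta_\sigma=0$ for $\sigma\le0.2$. Every nonempty prefix of this order has null fraction at least $2/15$. By (1), the power of crBH tends to zero at every level below $2/15$. The score $q_{0.1}$ reverses the order and attains the oracle power $12/13$ at level 0.1.

## 6 Limitations

The constants describe the worst case, and we report no experiments on how far typical datasets are from it. The scores serve all targets but depend on the FDR level. They require conditional laws or estimates of them, and the prefix lengths in Theorem 5 also use these laws. Our benchmark is the oracle of Liao et al. (2026), which excludes batch-level randomization. We do not claim that the constant in Corollary 6 is optimal.

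## 7 Conclusion

One ranking can serve every top-k target within a constant factor once the FDR level is relaxed, and equation (2) gives the best factor. The capped ranking attains it when the candidate population is known. When the score must transfer across populations, the optimal choice is the conditional quantile at the operating FDR level.

## A Feasibility of the Capped Ranking

Write $u_+=\max(u,0)$ and $u_-=\max(-u,0)$. Put $a=\kappa-1$ and $\varepsilon=\beta-1$. Equation (2) says that $\log\frac1{a\varepsilon}=2+a+\varepsilon$. Hence $\varepsilon<1/a$ and

$$\int_\varepsilon^{1/a}\Big(\frac1t-a\Big)dt=\log\frac1{a\varepsilon}-1+a\varepsilon=\kappa\beta.\tag{4}$$

**Lemma 7** (From tails to the mean)**.** *Let ν be a finite measure on Ω, and let $\rho\ge-1$ be integrable. Suppose that*

$$\kappa t\,\nu\{\rho>t\}\le\int(\rho_--at)_+\,d\nu\qquad\text{for all }t>0.\tag{5}$$

*Then $\int\rho\,d\nu\le\varepsilon\,\nu(\Omega)$.*

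*Proof.* By the layer-cake formula, (5) and Tonelli's theorem,

$$\int(\rho-\varepsilon)\,d\nu\le\int_\varepsilon^\infty\nu\{\rho>t\}\,dt-\int_{\{\rho<0\}}(\rho_-+\varepsilon)\,d\nu\le\int_{\{\rho<0\}}\phi(\rho_-)\,d\nu,$$

where

$$\phi(b)=\frac1\kappa\int_\varepsilon^\infty\Big(\frac bt-a\Big)_+dt-b-\varepsilon.$$

The function φ is convex, with $\phi(0)=-\varepsilon$ and, by (4), $\phi(1)=0$. Thus $\phi\le0$ on $[0,1]$, which contains the range of $\rho_-$. □

The next lemma covers populations and finite pools together. On a space with finite measure μ, let $0\le\eta_1\le\dots\le\eta_L\le1$. Define $A_j$, $N_j$ and $v_j$ by integration against μ.

**Lemma 8** (Capped chains are feasible)**.** *Let $\varnothing=D_0\subseteq\dots\subseteq D_L$ and $I_j=D_j\setminus D_{j-1}$. Whenever $I_j\ne\varnothing$, suppose that:*

1. *$\eta_j(x)>0$ for all $x\in I_j$, and $\eta_j(x)\ge\eta_j(y)$ for all $x\in I_j$ and $y\notin D_j$;*
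2. *$A_j(D_j)\le v_j/\kappa$.*

*Then $N_j(D_j)\le\beta\theta A_j(D_j)$ for every $j$.*

*Proof.* By truncating the chain, it suffices to prove the claim at index $L$.

**Change of measure.** For $x\in I_j$, let $g(x)=\eta_j(x)$ be its success probability at entry. Add a point $*$ to form $\Omega=D_L\cup\{*\}$. On $D_L$, set

$$d\nu=g\,d\mu,\qquad \rho=\frac{1-\eta_L}{\theta g}-1.$$

The extra point carries the success mass gained after entry:

$$\nu\{*\}=\int_{D_L}(\eta_L-g)\,d\mu,\qquad\rho(*)=-1.$$

Then $\nu(\Omega)=A_L(D_L)$ and $\int(1+\rho)\,d\nu=N_L(D_L)/\theta$. By Lemma 7, it remains to verify (5).

**The last expensive entry.** Fix $t>0$ with $\nu\{\rho>t\}>0$. Let $j$ be the last index for which $I_j$ meets $\{\rho>t\}$, so that $\{\rho>t\}\subseteq D_j$. Put

$$h=(1+t)\eta_j-(1-\eta_j)/\theta.$$

On $D_j$ we have $g\le\eta_j\le\eta_L$, and therefore

$$h\le(t-\rho)g+(1+t)(\eta_j-g).\tag{6}$$

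At a point of $I_j\cap\{\rho>t\}$ we have $\eta_j=g$, so $h<0$ there. Since $h$ increases with $\eta_j$, condition 1 gives $h<0$ everywhere outside $D_j$.

**Comparison with the oracle.** Let $d$ attain $v_j$. Its feasibility gives $\int hd\,d\mu\ge tv_j$. Together with condition 2, this yields

$$\kappa t\,A_j(D_j)\le tv_j\le\int_{D_j}h_+\,d\mu.$$

Let $b=\int_{D_j}(\eta_j-g)\,d\mu$. Then $0\le b\le\nu\{*\}$ and $A_j(D_j)=\nu(D_j)+b$. Bounding $h_+$ by (6) and rearranging gives

$$\int_{D_j}\big[\kappa t-(t-\rho)_+\big]\,d\nu\le(1-at)\,b\le(1-at)_+\,\nu\{*\}.$$

The integrand equals $\kappa t$ on $\{\rho>t\}$. Elsewhere it equals $at+\rho\ge-(\rho_--at)_+$. This proves (5). □

**Lemma 9** (Nested rules are prefixes)**.** *Let $(d_\tau)_{\tau\in T}$, with $T\subseteq(0,1)$, satisfy $d_\sigma\le d_\tau$ almost surely whenever $\sigma<\tau$. There is one score of which every $d_\tau$ is almost surely a prefix.*

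*Proof.* Choose a countable $T_0\subseteq T$ such that $\{\mathbb Ed_\sigma:\sigma\in T_0\}$ is dense in $\{\mathbb Ed_\tau:\tau\in T\}$. After modification on a null set, the rules indexed by $T_0$ are nested everywhere. Take positive summable weights $w_\sigma$ and set

$$S(x,\xi)=\sum_{\sigma\in T_0}w_\sigma\mathbf 1\{\xi\le d_\sigma(x)\}.$$

Then $\{\xi\le d_\sigma(x)\}=\{S\ge\sum_{\sigma'\ge\sigma}w_{\sigma'}\}$, so each $d_\sigma$ with $\sigma\in T_0$ is a prefix. In both the given family and the family of prefixes, the $L^1$ distance between two rules equals the difference of their masses. By density, each $d_\tau$ equals the prefix of mass $\mathbb Ed_\tau$. □

*Proof of Theorem 1(a).* Run Algorithm 1 on the atomless space of pairs $(x,\xi)$. Each cap can be reached using items with $\eta_{\tau_j}>0$, since $v(\tau_j)\le\mathbb E\eta_{\tau_j}$. By Lemma 8, each $D_j$ is $\bar\alpha$-feasible at $\tau_j$. Integrating out ξ gives nested rules that satisfy

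$$A_\tau(d_\tau)\ge v(\tau)/\kappa,\qquad N_\tau(d_\tau)\le\beta\theta A_\tau(d_\tau)\tag{7}$$

on any prescribed finite set of targets.

The set $\mathcal D$ of rules is weakly compact in $L^2(P_X)$, so $\mathcal D^{(0,1)}$ is compact. Each condition (7) and each nesting condition defines a closed subset of this product. We have just shown that any finitely many of these subsets intersect. Hence one nested family satisfies (7) for all τ, and Lemma 9 supplies the score. □

This proof uses only that $\eta_\tau\in[0,1]$ is nondecreasing in τ.

## B A Matching Lower Bound

**Lemma 10** (Groups competing for the same slack)**.** *Let $\bar\alpha\ge\alpha$, and let $t_1\ge\dots\ge t_L>t_{L+1}:=\beta-1$. There is a population with finitely many feature values, and targets $\tau_1<\dots<\tau_L<1-\bar\alpha$, such that $v(\tau_j)$ is proportional to $1+1/t_j$ and the following holds. If a score satisfies $v_S(\tau_j,\bar\alpha)\ge v(\tau_j)/K$ for all $j$, then*

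$$\sum_{j=1}^L(t_j-t_{j+1})\Big(\frac1{t_j}+1-K\Big)\le K\beta.\tag{8}$$

*Proof.* We use unnormalized masses and put $y_j=1/t_j$. The feature of an item is its type:

- Type 0 has mass one and outcome $L+1$.
- Type $j\in\{1,\dots,L\}$ has *success* mass $y_j$ at outcome $L+1-j$, and *failure* mass $\theta(1+y_j)$ at outcome 0.
- A filler type has outcome 0.

Let $\tau_j=\mathbb P(Y\ge L+1-j)$, and take enough filler that $\tau_L<1-\bar\alpha$.

At $\tau_j$, type 0 contributes $-\theta$ to $N-\theta A$, and each of the types $1,\dots,j$ contributes $+\theta$. The other types contain only nulls. An α-feasible rule can therefore select fractions of types $1,\dots,j$ that sum to at most one. Since $y_j$ is the largest of $y_1,\dots,y_j$, selecting types 0 and $j$ is optimal, with value $1+y_j$.

Consider the longest $\bar\alpha$-feasible prefix at $\tau_L$, and let $s_l$ be its success mass from type $l$. It contains every prefix that is feasible at an earlier target. The assumed guarantee therefore gives

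$$s_1+\dots+s_j\ge(1+y_j)/K-1\qquad\text{for every }j.$$

Its failure mass from type $l$ is $\theta(1+t_l)s_l$. Feasibility implies $\sum_{l\ge1}(1+t_l)s_l\le\beta(1+\sum_{l\ge1}s_l)$. Summation by parts then gives

$$\beta\ge\sum_{l=1}^L(t_l-t_{L+1})s_l=\sum_{j=1}^L(t_j-t_{j+1})(s_1+\dots+s_j).$$

Combining the last two displays proves (8). □

*Proof of Theorem 1(b).* Let $t_1=1/a>\dots>t_{L+1}=\varepsilon$ be a partition whose mesh tends to zero. The left side of (8) tends to $\int_\varepsilon^{1/a}(1/t+1-K)\,dt$. For $K<\kappa$, this is at least $\kappa\beta>K\beta$ by (4). A sufficiently fine partition therefore violates (8). □

## C The Oracle's Level and Estimated Probabilities

*Proof of Theorem 2.* The upper bound on Γ follows from $1-1/u\le\min(1,\log u)$ for $u\ge1$.

**Construction.** Let $O_j$ attain $v_j$. Put $c_j=1-\eta_{\tau_j}-\alpha$ and $w_j=(1-v_{j-1}/v_j)/\Gamma$, so that $\sum_jw_j=1$. The rules

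$$d_j=\max\Big\{\mathbf 1\{c_j\le0\},\ \sum_{i\le j}w_iO_i\Big\}$$

are nested, and $A_{\tau_j}(d_j)\ge\sum_{i\le j}w_iv_i=v_j/\Gamma$.

The slack $B_j=\mathbb E(c_j)_-$ is nondecreasing in $j$. For $i\le j$, feasibility of $O_i$ gives

$$\mathbb E[(c_j)_+O_i]\le\mathbb E[(c_i)_+O_i]\le B_i\le B_j.$$

Hence $\mathbb E[c_jd_j]\le-B_j+\sum_{i\le j}w_iB_j\le0$, so $d_j$ is α-feasible. Lemma 9 supplies the score.

**Optimality.** Apply Lemma 10 with $\beta=1$ and $t_j=1/(Mv_j-1)$. The resulting oracle values have the prescribed ratios. As $M\to\infty$, the left side of (8) satisfies

$$\sum_{j=1}^L\Big(1-\frac{t_{j+1}}{t_j}\Big)+(1-K)t_1\longrightarrow\Gamma.$$

Thus every $K<\Gamma$ fails for large $M$.

In this population, the oracle power at $\tau_j$ is $(1+y_j)/(1+\sum_{i\le j}y_i)\ge v_j/\sum_{i\le j}v_i$. Taking $v_j\propto b^j$ makes it exceed $1-1/b$ and gives $\Gamma=L-(L-1)/b$. A large $b$ proves the last assertion. □

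*Proof of Proposition 3.* Write $v=v(\tau)$. We may assume $v\ge\Delta/(\alpha_1-\alpha)$, since the bound is otherwise trivial. An oracle rule $O$ has $\mathbb EO\ge v$, so

$$\mathbb E[(1-\hat\eta_\tau-\alpha_1)O]\le\Delta-(\alpha_1-\alpha)\mathbb EO\le0.$$

The estimated oracle value is therefore at least $v-\Delta$. Theorem 1(a) gives a prefix $d$ that is $\alpha_2$-feasible for $\hat\eta_\tau$ and has $A_\tau(d)\ge v/\kappa_1-2\Delta$.

This prefix is $\bar\alpha$-feasible for $\eta_\tau$ if $\mathbb Ed\ge\Delta/(\bar\alpha-\alpha_2)$. Otherwise, replacing it by the empty prefix loses at most $\Delta/(\bar\alpha-\alpha_2)$. □

## D Portable Scores

*Proof of Theorem 4.* With continuous outcomes, each target has the form $\{Y>t\}$, and $1-\eta_\tau(x)=F_x(t)$.

**Part (a).** The set $D=\{F_x(t)\le\bar\alpha\}=\{q_{\bar\alpha}(F_x)\ge t\}$ is an $\bar\alpha$-feasible prefix. Outside $D$ we have $\eta_\tau\le(1-\eta_\tau)/(\beta\theta)$. An oracle rule $O$ thus has true discovery mass at most $N_\tau(O)/(\beta\theta)\le v(\tau)/\beta$ outside $D$. Hence $A_\tau(D)\ge(1-1/\beta)v(\tau)$.

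For the other parts, fix a portable score with ratio $c>0$. Say that a law $G$ *blocks* a law $F$ if some upper set of tie-broken score values has positive probability for type $G$ and zero probability for type $F$. If the score ignores ξ, this means $s(G)>s(F)$. We again use unnormalized masses.

**Claim 1.** *If $G(t)=0$ and $F(t)>\bar\alpha$, then $G$ blocks $F$.*

Give $G$ mass one and $F$ mass $M$. The oracle value at threshold $t$ is at least one, so some feasible prefix has true discovery mass at least $c$. Suppose it contains fractions $u$ of $G$ and $w$ of $F$. Feasibility gives $Mw\le Cu$, where $C=\bar\alpha/(F(t)-\bar\alpha)$. Also $c\le u+Mw$. Hence $u\ge c/(1+C)$ and $w\le C/M$.

The score distribution of each type does not depend on $M$, and upper sets are totally ordered by inclusion. Intersecting these upper sets over $M\in\mathbb N$ proves the claim.

**Claim 2.** *If $G(t)=1$, $F(t)=p<1$, and $G$ blocks $F$, then $p>\alpha$ and*

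$$c\le\psi(p):=\frac{p-\alpha}{p(1-\alpha)}.$$

A prefix that contains positive mass of $F$ contains at least a fixed positive fraction of $G$, all of which is null. If $G$ has sufficiently large mass, no feasible prefix contains positive mass of $F$.

If $p\le\alpha$, a population consisting of $F$ and $G$ then has $v>0=v_S$, a contradiction. If $p>\alpha$, give $F$ mass $\alpha/(p-\alpha)$ and add a type of mass one supported above $t$. These two types together are α-feasible, with true discovery mass $1/\psi(p)$. A feasible prefix has true discovery mass at most one. This proves the claim.

**Part (b).** Use the laws (3) with $\bar\alpha<p<1$. Claim 1 at $t=0$ shows that $Q$ blocks $H_p$. Claim 2 at $t=1$ gives $c\le\psi(p)$. Let $p\downarrow\bar\alpha$, and note that $\psi(\bar\alpha)=1-1/\beta$.

**Part (c).** By continuity, choose $t'>t$ with $p=F(t')<\bar\alpha$. Let $G=\mathrm{Unif}(t,t')$. Claim 1 gives $s(G)>s(F')$. If $s(F)\le s(F')$, then $G$ also blocks $F$. Claim 2 at $t'$ then gives $c\le\psi(p)<\psi(\bar\alpha)$, a contradiction. □

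## E Finite-Pool Proofs

*Proof of Theorem 5.* **Part (a).** For $k=1,\dots,m$, append the remaining items in decreasing order of $\eta_k$. Stop before the first item that has $\eta_k=0$ or would leave $A_k$ above $v_k/\kappa$. Lemma 8, with counting measure, shows that each resulting prefix is feasible. If the cap stops step $k$, then $A_k>v_k/\kappa-1$. Otherwise, the prefix contains every item with $\eta_k>0$, so $A_k=k\ge v_k$.

**Part (b).** The case $k=m$ is trivial. For any $t$, let $B$ count the outcomes above $t$. The top-k set and $\{j:Y_j>t\}$ are nested, so

$$\sum_j\big|\eta_k(j)-(1-F_j(t))\big|\le\mathbb E|B-k|.\tag{9}$$

Choose $t$ with $\mathbb EB=k$. By independence, $\operatorname{Var}B\le k$, so the right side is at most $\sqrt k$.

Choose $p\in(\alpha,\bar\alpha)$ with $\psi(p)=1-\theta(1-p)/p\ge c$. The set $D=\{j:F_j(t)\le p\}$ is a prefix for $q_p$. Outside $D$ we have $1-F_j(t)\le\frac{1-p}{p}F_j(t)$. Summing this against an oracle rule and using (9) gives

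$$A_k(D)\ge v_k-2\sqrt k-\frac{1-p}{p}\big(\theta v_k+\sqrt k\big)\ge c\,v_k-\Big(1+\frac1p\Big)\sqrt k.$$

Moreover, $N_k(D)\le p|D|+\sqrt k$. Thus $D$ is feasible unless $|D|<\sqrt k/(\bar\alpha-p)$, in which case we use the empty prefix. The claim holds with $C=1+1/p+1/(\bar\alpha-p)$.

**Part (c).** Fix $p\in(\bar\alpha,\sqrt\alpha)$ and an integer $M$ with $pM/(M+1)>\bar\alpha$. We construct a pool with $\ell=\Omega(\sqrt k)$ *good* items and three properties:

- Each good item has null probability at most α.
- Every other item has null probability at least $p-o(1)$.
- The expected share of good items in any nonempty prefix is at most $1/(M+1)$.

It follows that $v_k\ge(1-\alpha)\ell$, while every nonempty prefix has FDR at least $(p-o(1))M/(M+1)>\bar\alpha$. We use the laws (3).

*Case 1: $s(H_p)\ge s(Q)$.* Take $\ell=\lfloor k/(1+(1-p)M)\rfloor$ good items with law $Q$, and $M\ell$ items with law $H_p$. At $t=0$, the right side of (9) is $O(\sqrt k)$. By symmetry within each type, the null probabilities of the two types are $o(1)$ and $p+o(1)$. The assumed score order gives the third property.

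*Case 2: $s(Q)>s(H_p)$.* Let $Z$ be standard normal, and choose $z$ with $\mathbb P(Z>z)=p$. Since $p^2<\alpha$, there is $\delta>0$ such that

$$p\,\mathbb P\big(Z>z-(M+1)\delta\big)<\alpha.\tag{10}$$

Take $\ell=\lfloor\delta\sqrt{pk}\rfloor$ good items with law $H_p$, and $M\ell$ items with law $Q$. Add $J=\lfloor(k-z\sqrt{pk})/(1-p)\rfloor$ competitors with law

$$p\,\mathrm{Unif}(-2,-1)+(1-p)\,\mathrm{Unif}(1,2).$$

Let $B'$ count the competitors with positive outcomes. The central limit theorem gives $(B'-k)/\sqrt{pk}\Rightarrow Z-z$.

Every $Q$ item is null when $B'\ge k$, an event whose probability tends to $p$. By symmetry, each competitor is null with probability at least $1-k/J\to p$.

A good item can be null only if its own outcome is negative and $B'>k-(M+1)\ell$. These two events are independent, so (10) makes its null probability less than α for large $k$. Finally, all $Q$ items precede all good items, which gives the third property. □

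## F Finite-Sample Certification

We use two results of Liao et al. (2026). Their Theorem 8 states that Certified-crBH at level λ has FDR at most λ for all $n,m,k$ under joint exchangeability. Their Corollary 9 states that, in the regime of (1), its power converges to $A_\tau(d_{z_\le})/\tau$ if $z_<=z_\le>0$. This requires its budgets to satisfy $\delta+\gamma<\lambda$, $\delta,\gamma\to0$ and $\log(1/\delta)=o(\min(n,m))$, as ours do. When $\lambda\ge1-k/m$, the procedure selects every item.

*Proof of Corollary 6.* Appending iid labels ξ preserves exchangeability. Conditional on $\bar\alpha$, the FDR is therefore at most $(\alpha/\bar\alpha)\bar\alpha=\alpha$.

For power, fix τ with $v(\tau)>0$. Since $z_\le(\lambda')\le z_<(\lambda)$ for $\lambda'<\lambda$, the open intervals $(z_<(\lambda),z_\le(\lambda))$ are pairwise disjoint. Only countably many are nonempty. The random level is continuously distributed, so almost surely $z_<(\bar\alpha)=z_\le(\bar\alpha)$ and $\bar\alpha\ne1-\tau$.

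Theorem 1(a) gives $v_S(\tau,\bar\alpha)\ge v(\tau)/\kappa_0>0$. If $\bar\alpha<1-\tau$, the limiting power of Certified-crBH is therefore at least $v(\tau)/(\kappa_0\tau)$. If $\bar\alpha>1-\tau$, it is one.

The procedure runs with probability $\alpha/\bar\alpha\ge1/\beta\ge1/1.28$. Fatou's lemma now gives

$$\liminf\mathrm{Power}\ge\frac{v(\tau)}{1.28\,\kappa_0\,\tau}\ge0.611\,\frac{v(\tau)}{\tau}.\qquad\square$$
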